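# How Robust Can a Batch Be? Batch Sizes for Exact Multiply Robust Learning of Post-Click Conversion Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conversions are observed only after clicks, so conversion rate models are trained with debiased gradients. The doubly robust (DR) gradient is unbiased if either its propensity model or its imputation model is correct. We determine how much more robustness is possible when the samples in a batch may interact. Impressions are i.i.d. from an unknown distribution on a finite space, labels are missing at random, and fixed lists of $J$ propensity models and $K$ imputation models are given. A batch gradient is *exact* if its mean is a positive, parameter-independent multiple of the ideal gradient whenever any one of these models is correct.

We prove that batch size $J+K-1$ always suffices and is necessary for some lists. For Lebesgue-almost every pair of lists on a sufficiently large impression space, the least batch size is logarithmic, and we find its leading constant. When $J=K\to\infty$, it is $(1+o(1))\log_\varphi J$, where $\varphi$ is the golden ratio. These two results do not control variance. For lists separated in Hellinger distance, we also give an exact algorithm with polynomial expected running time and logarithmic sample overhead. If both lists contain a correct model, its variance at stationary points is asymptotically the least possible.

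**Additional Key Words and Phrases:** Recommender systems, selection bias, multiple robustness, mini-batch training

## 1 Introduction

A post-click conversion rate (CVR) model has to score every impression, although its labels come only from clicked impressions. DR learning corrects this mismatch with a model of the click propensities and a model of the missing labels [20, 24]. Its guarantee requires one of the two to be correct. Multiply robust methods accept several candidates of each kind [1, 12, 16], but their guarantees are asymptotic in the sample used to combine the candidates. If that sample is a training batch, the remaining bias persists however many batches are processed.

Pan et al. [19] proposed making the batch the unit of debiasing. Their Batch-Adaptive DR (BADR) estimator rescales each batch according to the propensities inside it. They also observed that training needs only an unbiased update *direction*, so that a positive multiplier is harmless. These two ideas lead to a basic question. *If the samples in a batch may interact arbitrarily and a positive multiplier is allowed, how robust can a batch of a given size be?*

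We answer this question for finite lists of models, in the setting of Section 2.1. The contributions are as follows.

- **Arbitrary lists.** The worst-case batch size for exactness is $J+K-1$ (Theorem 3.3). Double robustness is the case of batch size one, and each further impression pays for exactly one further model.
- **Generic lists.** If the impression space has at least $2\log_2(JK)$ points, we determine the least batch size for almost every pair of lists, up to a factor $1+o(1)$ (Theorem 3.4). For lists of equal length, a batch of size $b$ accommodates $\varphi^{(1+o(1))b}$ models of each kind, and no more. This result carries no variance guarantee.
- **A stable algorithm.** For separated lists, we give an exact rule whose error is close to that of the DR gradient built from the correct candidates (Theorem 3.7). Its sample overhead is inversely proportional to the separation and logarithmic in the number of models.
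- **Limits under sparse data.** When both lists contain a correct model, no exact rule beats the DR variance at a stationary point, after division by its multiplier. For generic lists, batches with at most $\log_2K-1$ clicks contribute nothing to the mean gradient (Theorem 3.8).

## 2 Preliminaries

### 2.1 Problem Formulation

Let $\mathcal D$ be the finite set of user–item pairs. A *law* $P=(\pi,p,r)$ consists of a positive probability vector $\pi$ on $\mathcal D$, propensities $p\in(0,1)^{\mathcal D}$, and conversion rates $r\in(0,1)^{\mathcal D}$. An impression draws $X\sim\pi$ and then, independently, $O\sim\mathrm{Ber}(p(X))$ and $R\sim\mathrm{Ber}(r(X))$. We observe $(X,O,OR)$.

A prediction model is $f_\theta=\mathrm{sigmoid}(z_\theta)$, with $s_\theta=\nabla_\theta z_\theta$. The gradient of the ideal cross-entropy loss is
$$g(\theta)=\mathbb E\big[s_\theta(X)\{f_\theta(X)-r(X)\}\big].$$

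We are given distinct propensity models $p_1,\dots,p_J$ and distinct imputation models $m_1,\dots,m_K$, all in $(0,1)^{\mathcal D}$. A law is *covered* if $p$ belongs to the first list or $r$ belongs to the second. The other function and $\pi$ are then unrestricted.

**Definition.** A *rule of size $b$* is an integrable function $G(\theta)$ of $b$ i.i.d. observations and independent randomness. It may depend on the lists but not on $P$. It is *exact* if
$$\mathbb E_P\,G(\theta)=c(P)\,g(\theta)\qquad\text{for all }\theta\text{ and all covered }P,$$
where $c$ is positive and continuous. We write $b^*$ for the least $b$ at which every prediction model has an exact rule.

An exact rule is an unbiased stochastic gradient of a constant multiple of the ideal loss. Our lower bounds on $b^*$ use only the *intercept model* $z_\theta\equiv\theta$.

The multiplier cannot be dispensed with when $K\ge2$. As $p\to0$, the observations under $r=m_1$ and $r=m_2$ become indistinguishable, while the ideal gradients stay apart for suitable $\pi$. Thus $c\equiv1$ is impossible at every batch size.

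### 2.2 Existing Estimators

The DR gradient for the pair $(p_j,m_k)$ is
$$D_{jk}=s_\theta(X)\Big[f_\theta(X)-m_k(X)-\frac{O\{R-m_k(X)\}}{p_j(X)}\Big].$$
Its mean is $g$ if $p=p_j$ or $r=m_k$. We write $V_{jk}=\mathbb E\|D_{jk}-\mathbb ED_{jk}\|^2$.

BADR [19] divides the batch sum of the DR terms by the batch sum of $O/p_j(X)$. The multiple robust (MR) estimator [16] regresses prediction errors on all candidate inverse propensities and imputed errors.

## 3 Method

We first give a template for exact rules and an identity that all exact rules satisfy. We then treat arbitrary lists, generic lists, and separated lists in turn.

### 3.1 Motivation

Rescaling a batch need not preserve the update direction. Take two equally likely impressions with propensities $1/2$ and $1/4$ and conversion rates $r_1\ne r_2$. Use the intercept model, batch size two, and correct propensity and imputation models, and skip batches without clicks. Enumeration gives the mean BADR gradient
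$$\frac{212(f_\theta-r_1)+131(f_\theta-r_2)}{768}.$$
It does not vanish at the ideal prediction $(r_1+r_2)/2$. Interactions within a batch must therefore be designed for exactness.

### 3.2 Batch Estimators

**Lemma 3.1 (Template).** *Suppose that part of the batch yields statistics $\hat c,\hat A(x),\hat M(x),\hat B(x)$, free of $\theta$, with means $c,A,M,B$. Suppose that $c>0$ under every covered law and that, as functions on $\mathcal D$,*
$$pA=c,\ \ pB=M\quad\text{if }p\text{ is listed};\qquad M=cr,\ \ B=Ar\quad\text{if }r\text{ is listed}.\tag{1}$$
*Then one further impression gives the exact rule*
$$G=s_\theta(X)\big[\hat c f_\theta(X)-\hat M(X)-O\{\hat A(X)R-\hat B(X)\}\big].$$

*Proof.* Given $X$, the bracket has mean $cf_\theta-M-pAr+pB$. In either case of (1), this equals $c(f_\theta-r)$. The mean $c$ is a polynomial in $P$ and hence continuous. □

**Lemma 3.2 (Polynomial Identity).** *Let $G$ be an exact rule of size $b$ for the intercept model, and fix $\theta$. There are homogeneous polynomials $C,N$ of degree $b$ in the variables $(\pi_x,\pi_xp_x,\pi_xp_xr_x)_{x\in\mathcal D}$ such that $\mathbb EG(\theta)=f_\theta C-N$ under every law, and $C>0$ under covered laws. Moreover,*
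$$Q(\pi,p,r)=\sum_{x\in\mathcal D}\pi_x(N-r_xC)\tag{2}$$
*vanishes identically in $(\pi,r)$ when $p=p_j$, and identically in $(\pi,p)$ when $r=m_k$.*

*Proof.* The probability of each observation is linear in the stated variables. Hence $F_\theta=\mathbb EG(\theta)$ is a homogeneous polynomial of degree $b$ in them. For some $\theta'\ne\theta$, put
$$C=\frac{F_\theta-F_{\theta'}}{f_\theta-f_{\theta'}},\qquad N=f_\theta C-F_\theta.$$
Under covered laws, $C=c$ and $N=c\sum_x\pi_xr_x$, so $Q=0$. Since $Q$ is a polynomial and is homogeneous in $\pi$, the identities follow. □

### 3.3 Theoretical Analysis for Arbitrary Lists

**Theorem 3.3 (Worst-Case Batch Size).** *All lists satisfy $b^*\le J+K-1$. If $|\mathcal D|\ge J+K$, some lists satisfy $b^*=J+K-1$.*

*Proof.* **Upper bound.** Let the coordinates of $\phi:\mathcal D\to\mathbb R^d$ form a basis for the span of the functions $1/p_j-1/p_1$. Then $d\le J-1$, and $\Sigma=\mathbb E[O\phi\phi^\top]$ is positive definite. If $1/p=1/p_1+\phi^\top\alpha$, then
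$$\Sigma\alpha=y:=\mathbb E[\phi\,(1-O/p_1)].$$

Take $d$ impressions, and use the $i$th to estimate the $i$th row of $[\Sigma,y]$ without bias. Define
$$\Delta_1=\det\hat\Sigma,\qquad \tilde a=\Delta_1/p_1+\phi^\top\operatorname{adj}(\hat\Sigma)\hat y,$$
with $\Delta_1=1$ if $d=0$. By Cramer's rule, $\Delta_1$ and the coordinates of $\operatorname{adj}(\hat\Sigma)\hat y$ are determinants with independent rows. Multilinearity gives $\mathbb E\Delta_1=\det\Sigma>0$ under every law, and $\mathbb E\tilde a=(\mathbb E\Delta_1)/p$ when $p$ is listed.

Repeat this on at most $K-1$ fresh impressions, with a basis for the span of the $m_k-m_1$ and the response $O(R-m_1)$. This gives $(\Delta_2,\tilde m)$ with $\mathbb E\Delta_2>0$ under every law, and $\mathbb E\tilde m=(\mathbb E\Delta_2)r$ when $r$ is listed. Now apply Lemma 3.1 with
$$(\hat c,\hat A,\hat M,\hat B)=(\Delta_1\Delta_2,\ \Delta_2\tilde a,\ \Delta_1\tilde m,\ \tilde a\tilde m).$$

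**Lower bound.** Let $m_1$ be nonconstant. For $j,k\ge2$, let $p_j$ differ from $p_1$ at a single point, and let $m_k$ differ from $m_1$ at a single point. Choose these $J+K-2$ points to be distinct.

Given an exact rule of size $b$, Lemma 3.2 provides the nonzero form $C_0(\pi)=C(\pi,p_1,m_1)$ of degree $b$. We exhibit $J+K-1$ distinct linear factors of $C_0$.

Let $x$ be the point at which $p_j$ differs from $p_1$. Write $N',C'$ for the partial derivatives of $N,C$ in the variable $\pi_xp_xr_x$. Differentiating $Q=0$ in $r_x$ and dividing by $\pi_x$ gives the polynomial identity
$$C=p_x\sum_y\pi_y(N'-r_yC'),\qquad p\in\{p_1,p_j\}.\tag{3}$$
At $\pi_x=0$, neither $C$ nor the sum depends on $p_x$. Since (3) holds for two values of $p_x$, both vanish there. Thus $\pi_x$ divides $C_0$.

Next let $x$ be the point at which $m_k$ differs from $m_1$. At $p_x=0$, neither $N$ nor $C$ depends on $r_x$. Subtracting the identities $Q=0$ for $m_1$ and $m_k$ shows that $C(\pi,p,m_1)=0$ whenever $p_x=0$. At $\pi_x=0$, $C$ does not depend on $p_x$. So again $\pi_x$ divides $C_0$.

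Finally, $N\sum_x\pi_x=C_0\sum_x\pi_xm_1(x)$ at $(p_1,m_1)$. The two linear forms are not proportional, so $\sum_x\pi_x$ also divides $C_0$. Hence $b\ge J+K-1$. □

*Remark.* The rule in the upper bound is also exact when $1/p$ is an affine combination of the $1/p_j$, or $r$ is an affine combination of the $m_k$.

### 3.4 Theoretical Analysis for Generic Lists

The hard lists above agree at most points. Generic lists behave very differently.

Let $(S,T)$ be a pair of random bits with $T\le S$, and let $H$ denote entropy in nats. The constraint $T\le S$ will express that a conversion can be seen only after a click. Define
$$\mathcal R=\{(\rho_1,\rho_2)\in[0,\infty)^2:\ \rho_1\le H(S\mid T),\ \rho_2\le H(T\mid S)\text{ for some such pair}\},$$
$$\gamma(J,K)=\min\{t\ge0:(\ln J,\ln K)\in t\mathcal R\}.$$
The set $\mathcal R$ is compact. It is convex because conditional entropy is concave in the joint distribution. It contains $(\ln2,0)$ and $(0,\ln2)$, and lies in $[0,\ln 2]^2$. Therefore
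$$\log_2\max(J,K)\le\gamma(J,K)\le\log_2(JK).$$

**Theorem 3.4 (Generic Batch Size).** *Suppose that $|\mathcal D|\ge2\log_2(JK)$. For Lebesgue-almost every pair of lists,*
$$b^*=(1+o(1))\,\gamma(J,K),$$
*where the $o(1)$ tends to zero uniformly as $JK\to\infty$. Moreover, $\gamma(J,J)=\log_\varphi J$ with $\varphi=(1+\sqrt5)/2$.*

The upper bound rests on a combinatorial object. Take families $\mathcal S,\mathcal T$ of subsets of $[t]$ with $\emptyset\in\mathcal T$, and join $S\in\mathcal S$ to $T\in\mathcal T$ when $T\subseteq S$. Take finite abelian groups $\Gamma_1,\Gamma_2$ and elements $u_i\in\Gamma_1$, $v_i\in\Gamma_2$ for $i\in[t]$. Give $S$ the color $\sum_{i\in S}u_i$ and $T$ the color $\sum_{i\in T}v_i$.

We call this a *connected coloring of length $t$* if every color occurs and, for every pair of colors, the subgraph induced on the two color classes is connected.

**Lemma 3.5.** *Suppose that a connected coloring of length $t\le|\mathcal D|$ has $|\Gamma_1|\ge J$ and $|\Gamma_2|\ge K$. Then $b^*\le t+1$ for almost every pair of lists.*

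*Proof.* By padding the lists and applying Fubini's theorem, we may assume that $|\Gamma_1|=J$ and $|\Gamma_2|=K$. Condition on the first $t$ covariates $x_1,\dots,x_t$. If they are not distinct, set all four statistics of Lemma 3.1 to zero.

Otherwise, write $\mathbf p,\mathbf r,\mathbf p_j,\mathbf m_k$ for restrictions to these points, and $\mathbf p^S=\prod_{i\in S}p(x_i)$. Let $\mathcal W$ be the space of polynomials
$$\sum_{S\in\mathcal S,\ T\in\mathcal T}a_{ST}\,\mathbf p^S\mathbf r^T.$$
Let $\mathcal W_0$ be the subspace supported on pairs with $T\subseteq S$. Each element of $\mathcal W_0$ is the conditional mean of a statistic, because $\prod_{i\in S}O_i\prod_{i\in T}R_i$ is observed when $T\subseteq S$.

Put $U_1=(\mathbf p_j^S)_{j,S}$ and $U_2=(\mathbf m_k^T)_{k,T}$. Restricting a polynomial to all the sets $\{\mathbf p=\mathbf p_j\}$ and $\{\mathbf r=\mathbf m_k\}$ is the linear map $\Phi(a)=(U_1a,\ aU_2^\top)$. Its kernel on $\mathcal W$ is $\ker U_1\otimes\ker U_2$, so its rank is at most
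$$\varrho=K|\mathcal S|+J|\mathcal T|-JK.$$

We claim that, for almost all lists, $U_1$ and $U_2$ have full row rank and $\Phi$ has rank $\varrho$ already on $\mathcal W_0$. Each assertion says that some minor, which is a polynomial in the entries of the lists, is nonzero. It therefore suffices to check them at one complex point.

Let $\chi_1,\dots,\chi_J$ be the characters of $\Gamma_1$, and set $\mathbf p_j=(\chi_j(u_i))_{i\le t}$. Then $U_1$ is the invertible character table multiplied by the indicator matrix of the color classes. It has full row rank because every color occurs. Choose the $\mathbf m_k$ in the same way from $\Gamma_2$.

After the character tables are removed, $\Phi|_{\mathcal W_0}$ is the direct sum, over all pairs of colors, of the vertex–edge incidence matrices of the induced bipartite graphs. For a connected bipartite graph, this matrix has rank one less than the number of vertices. These ranks sum to $\varrho$, which proves the claim.

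Consequently, every polynomial in $\mathcal W$ agrees under all covered laws with one in $\mathcal W_0$. Fix $S_0\in\mathcal S$. By full row rank, for each $x\in\mathcal D$ there are $\alpha_x\in\operatorname{span}\{\mathbf p^S:S\in\mathcal S\}$ and $\beta_x\in\operatorname{span}\{\mathbf r^T:T\in\mathcal T\}$ with
$$\alpha_x(\mathbf p_j)=\mathbf p_j^{S_0}/p_j(x),\qquad \beta_x(\mathbf m_k)=m_k(x)\qquad\text{for all }j,k.$$
The four polynomials
$$c=\mathbf p^{S_0},\qquad A(x)=\alpha_x,\qquad M(x)=\mathbf p^{S_0}\beta_x,\qquad B(x)=\alpha_x\beta_x$$
belong to $\mathcal W$ and satisfy (1). Under covered laws, they are therefore conditional means of statistics.

There are finitely many covariate tuples, so almost all lists work for all of them. Averaging over the covariates preserves (1). It also gives $c>0$, since distinct tuples have positive probability. Lemma 3.1 completes the proof. □

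**Lemma 3.6.** *Fix a pair of bits $T\le S$ for which all three outcomes have positive probability, and fix $\varepsilon>0$. For all large $t$, there is a connected coloring of length at most $t$ with*
$$\ln|\Gamma_1|\ge t\{H(S\mid T)-\varepsilon\},\qquad \ln|\Gamma_2|\ge t\{H(T\mid S)-\varepsilon\}.$$

*Proof.* Say that a vertex *sees* the colors of its neighbors. Fix an integer $L\ge2$, and let $t_0\to\infty$.

**Step 1: every vertex sees a constant fraction of the colors.** Write $t_0=n_{00}+n_{10}+n_{11}$, with proportions tending to the distribution of $(S,T)$. Consider the inclusion graph between the subsets of $[t_0]$ of sizes $n_{10}+n_{11}$ and $n_{11}$. Each $T$ has degree $d_1$ and each $S$ has degree $d_2$, where
$$d_1=\binom{n_{00}+n_{10}}{n_{10}}=e^{t_0H(S\mid T)+o(t_0)},\qquad d_2=\binom{n_{10}+n_{11}}{n_{11}}=e^{t_0H(T\mid S)+o(t_0)}.$$

Choose primes $q_i\in[d_i/2,d_i]$, and draw the elements $u_i\in\mathbb Z_{q_1}$ and $v_i\in\mathbb Z_{q_2}$ independently and uniformly. For an edge $(S,T)$, the expected number of neighbors of $T$ with the color of $S$ is at most $1+d_1/q_1\le3$. The same holds with the roles reversed.

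Call the edge crowded if either count exceeds 24. By Markov's inequality, some coloring has at most a quarter of its edges crowded. Delete those edges. Then repeatedly delete any vertex that has less than a third of its original degree.

The vertex deletions remove less than two thirds of the original edges, so a nonempty graph remains. In it, every vertex sees at least a fraction $1/72$ of the colors on the opposite side.

**Step 2: every vertex sees almost all colors.** Put $\ell=\lceil t_0/L\rceil$, and let $q$ be either prime. For large $t_0$, we have $\ell<q\le2^{t_0}$. Draw $y_1,\dots,y_\ell$ uniformly from $\mathbb Z_q$, and let $\mu$ be the distribution of the sum of a uniformly random subset of them. Then $|\hat\mu(\xi)|=\prod_i|\cos(\pi\xi y_i/q)|$. Expanding the cosine power gives, for $\xi\ne0$,
$$\mathbb E|\hat\mu(\xi)|^{2\ell}=\Big[4^{-\ell}\binom{2\ell}{\ell}\Big]^\ell\le\ell^{-\ell/2}.$$
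Summing over $\xi$, we find a choice of the $y_i$ for which
$$\max_{\xi\ne0}|\hat\mu(\xi)|^2\le q^{1/\ell}\ell^{-1/2}\le2^L\ell^{-1/2}=:\delta.$$

Let $Y\subseteq\mathbb Z_q$ have density $\sigma\ge1/72$. The function $\mu*1_Y$ has mean $\sigma$ and, by Parseval's identity, variance at most $\delta\sigma$. By Chebyshev's inequality, it vanishes on at most a fraction $72\delta$ of the group. This is less than $1/L$ for large $t_0$.

Append $\ell$ coordinates on which $S$ is arbitrary and $T$ is empty, using the $y_i$ for $q_1$ as their $u_i$. Append another $\ell$ coordinates on which $S$ is full and $T$ is arbitrary, using the $y_i$ for $q_2$ as their $v_i$. Set all other new elements to zero. Every vertex now misses less than a fraction $1/L$ of the opposite colors.

**Step 3: every vertex sees all colors.** Take the product of $L$ copies of each family, on disjoint blocks of coordinates. On each side, color a set by its vector of block colors modulo the diagonal subgroup $\{(z,\dots,z)\}$.

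Fix a vertex and a target color, whose representatives are $(y_1+z,\dots,y_L+z)$ for $z\in\mathbb Z_q$. Each block excludes fewer than $q/L$ values of $z$. Some value of $z$ is thus available in all blocks, and the vertex sees the target color. Add $\emptyset$ to the second family, and note that it too sees all colors.

**Step 4: connectivity.** Take the product of $L$ copies of the result of Step 3. Color $S$ by its full vector of block colors, and color $T$ by its vector of block colors modulo the diagonal. Fix a color for each side. Every $T$ has a neighbor of the prescribed $S$-color, chosen block by block.

Suppose that $S,S'$ have the prescribed color and differ only in block $i$. Choose the representative of the prescribed $T$-color whose $i$th entry is zero. Take $T$ empty in block $i$, and use Step 3 in the other blocks. This gives a common neighbor of $S$ and $S'$ with the prescribed color. Any two sets in an $S$-color class are linked by such single-block changes, so the induced graph is connected.

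The final length is $L^2(t_0+2\ell)$, and $\ln|\Gamma_i|\ge(L-1)^2\ln q_i$. The limiting rates are at least $(L-1)^2/\{L(L+2)\}$ times the two entropies. Choose $L$ large. The ratio of consecutive available lengths tends to one, so the statement holds for all large $t$. □

*Proof of Theorem 3.4.* **The diagonal value.** The map $(S,T)\mapsto(1-T,1-S)$ exchanges the two conditional entropies. By concavity, their minimum is maximized by a distribution with $\Pr(0,0)=\Pr(1,1)$.

For such a distribution, put $y=\Pr(S=0\mid T=0)$. Both entropies equal $H_2(y)/(1+y)$, where $H_2$ is the binary entropy. Since $\varphi^{-2}+\varphi^{-1}=1$, Gibbs' inequality gives $H_2(y)\le(1+y)\ln\varphi$, with equality at $y=\varphi^{-2}$. Hence $\gamma(J,J)=\log_\varphi J$.

**Upper bound.** Fix a small $\varepsilon>0$, and let $t=\lceil\gamma(J,K)/(1-2\varepsilon/\ln\varphi)\rceil$. By convexity,
$$\Big(\frac{\ln J}{t}+2\varepsilon,\ \frac{\ln K}{t}+2\varepsilon\Big)\in\mathcal R.$$
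By compactness, finitely many fully supported distributions have entropy pairs that dominate every point of $\mathcal R$ to within $\varepsilon$. Lemmas 3.5 and 3.6 then give $b^*\le t+1$ once $JK$ is large in terms of $\varepsilon$.

**Lower bound.** Almost all lists have the following property.

(∗) A nonzero polynomial that vanishes at all the $p_j$ has more than $J$ monomials. One that vanishes at all the $m_k$ has more than $K$ monomials.

Indeed, the determinant of $J$ distinct monomials evaluated at $J$ variable points is a nonzero polynomial. There are countably many such determinants, and the same argument applies to $K$.

Take an exact rule of size $b$ and its polynomial $Q$. If $Q\equiv0$, then (3) holds for all $p$ and $x$. Every $p_x$ then divides $C$, so $b\ge|\mathcal D|\ge\gamma(J,K)$.

Otherwise, some monomial $\pi^\alpha$ with $|\alpha|=b+1$ has a nonzero coefficient $Q_\alpha(p,r)$. Let $(S,T)$ be uniformly distributed on the exponents of the monomials $p^Sr^T$ of $Q_\alpha$. Since $Q_\alpha(p_j,\cdot)\equiv0$ and $Q_\alpha(\cdot,m_k)\equiv0$, property (∗) applies to the coefficient of each $r^T$ and of each $p^S$. Thus
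$$H(S\mid T)\ge\ln J,\qquad H(T\mid S)\ge\ln K.$$

By (2), we can write $T=T'+Z$, where $T'\le S\le\alpha$ coordinatewise and $Z$ is zero or a unit vector in the support of $\alpha$. Fix one such decomposition for each exponent. Since $Z$ takes at most $b+2$ values,
$$\ln J\le H(S\mid T')+\ln(b+2),\qquad \ln K\le H(T'\mid S)+\ln(b+2).$$

Write $S_x$ and $T'_x$ in unary on $\alpha_x$ positions. This gives binary strings of length $b+1$ with $T'_i\le S_i$. For an independent uniform position $I$, subadditivity and the fact that conditioning reduces entropy give
$$H(S\mid T')\le(b+1)H(S_I\mid T'_I),\qquad H(T'\mid S)\le(b+1)H(T'_I\mid S_I).$$
Convexity of $\mathcal R$ and the diagonal value now yield
$$\gamma(J,K)\le b+1+\log_\varphi(b+2).$$
Hence $b\ge(1-o(1))\gamma(J,K)$. □

*Remark.* Separate blocks for the two lists give a simple nonasymptotic bound. Let $\mathcal S$ consist of the sets containing the second block, and let $\mathcal T$ consist of the subsets of that block. Color each set by its indicator vector, modulo two, on its free coordinates. Lemma 3.5 then gives
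$$b^*\le\lceil\log_2J\rceil+\lceil\log_2K\rceil+1$$
for almost all lists, under the size assumption of Theorem 3.4. For 1,024 models of each kind, this is 21 impressions, against 2,047 in the worst case. Theorem 3.4 shows that separate blocks are asymptotically suboptimal: sharing impressions lowers $2\log_2J$ to about $1.44\log_2J$.

### 3.5 Exact Learning with Near-Optimal Variance

The preceding rules may have very large variance. We now give a stable rule for lists whose members a batch can tell apart. Let $\mathrm{BC}(y,y')=\sqrt{yy'}+\sqrt{(1-y)(1-y')}$. The *separation* $h$ under $P$ is the least of the squared Hellinger distances
$$\mathbb E[1-\mathrm{BC}(p_j(X),p_{j'}(X))],\qquad \mathbb E\big[p(X)\{1-\mathrm{BC}(m_k(X),m_{k'}(X))\}\big]$$
over $j\ne j'$ and $k\ne k'$. Write $e_j$ for the $j$th unit vector.

**Algorithm 1: One exact gradient from $2t+n$ impressions**

1. On the first $t$ impressions, compute
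$$\eta=\sum_{j}\sum_{j'\ne j}\prod_{i\le t}\mathrm{BC}(p_j(X_i),p_{j'}(X_i)).$$
Also compute the maximum-likelihood index $\hat j$, with a fixed rule for ties.
2. If $\eta>1/4$, set $w=0$. Otherwise set $w=\mathrm{Correct}(\hat j)$. The procedure $\mathrm{Correct}(j)$ is as follows.
   - Simulate clicks from $p_j$ at the same covariates, and compute their maximum-likelihood index $j'$.
   - If $j'=j$, return $e_j$.
   - Otherwise return $e_j+\mathrm{Correct}(j)-\mathrm{Correct}(j')$, using independent calls.
3. Obtain $\hat k$ and $w'\in\mathbb R^K$ in the same way from the next $t$ impressions. Here use only the clicked impressions, their conversion labels, and the models $m_k$.
4. Average each $D_{jk}$ over the last $n$ impressions to obtain $\bar D_{jk}$. Return $G=\sum_{j,k}w_jw'_k\bar D_{jk}$.

Write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$ and $\Lambda=\max_{j,k}\|\bar D_{jk}\|_{L^2}$. Let $V$ be the largest $V_{jk}$ among the pairs that use the correct model from each list that contains one. If both lists contain one, $V$ is the variance of the DR gradient with both models correct.

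**Theorem 3.7 (Exactness and Variance).** *Let $P$ be covered, and suppose that $\epsilon=\max(J,K)^2e^{-th}\le1/64$. Then Algorithm 1 is an exact rule, $c(P)\ge1-8\epsilon$, and under $P$,*
$$\|G-g\|_{L^2}\le\sqrt{V/n}+24\Lambda\sqrt\epsilon.\tag{4}$$
*The weights $w,w'$ require $O((J^2+K^2)t)$ arithmetic operations in expectation.*

*Proof.* Condition on the covariates of the first block. Let $\Pi_{jj'}$ be the probability of selecting $j'$ from clicks generated by $p_j$. The Bhattacharyya bound and a union bound give $1-\Pi_{jj}\le\eta$. Independence of the covariates gives $\mathbb E\eta\le\epsilon$, and so $\Pr(\eta>1/4)\le4\epsilon$.

Suppose that $\eta\le1/4$. The number of calls made by $\mathrm{Correct}$ is dominated by the total size $Z$ of a branching process with two children with probability $1/4$ and none otherwise. Its recursion gives $\mathbb EZ=2$ and $\mathbb EZ^2=10$. Each call costs $O(Jt)$ and $\eta$ costs $O(J^2t)$, which proves the cost bound. The output has $\ell_1$ norm at most the number of calls, and its entries sum to one.

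Let row $j$ of the matrix $W$ be the mean of $\mathrm{Correct}(j)$. The recursion gives $W=I+W-\Pi W$, and therefore
$$\Pi W=I.$$
Put $c_1=\Pr(\eta\le1/4)$. We obtain $\sum_j\mathbb Ew_j=c_1$ under every law, and $\mathbb Ew=c_1e_j$ when $p=p_j$. Conditioning on both covariates and clicks gives the same statements for $w'$, with a constant $c_2$.

The three blocks are independent, so $\mathbb EG=c_1c_2\,g$ under every covered law. Under $P$, we have $c_1c_2\ge1-8\epsilon$. All laws give the observations the same finite support, so $c_1c_2>0$ under all of them. This proves exactness.

For the error bound, the first call branches with conditional probability at most $\eta$. Two independent copies of $Z$ satisfy $\mathbb E(Z+Z')^2=28$. Hence
$$\mathbb E\|w-e_{\hat j}\|_1^2\le4\epsilon+28\epsilon=32\epsilon.$$

Let $j^\circ$ be the correct index if there is one, and $\hat j$ otherwise. Define $k^\circ$ likewise. Since $\Pr(\hat j\ne j^\circ)\le\epsilon$, the variable $Y=\|w-e_{j^\circ}\|_1$ satisfies
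$$\|Y\|_{L^2}\le(\sqrt{32}+2)\sqrt\epsilon\le8\sqrt\epsilon.$$
The same bound holds for the independent variable $Y'=\|w'-e_{k^\circ}\|_1$.

The absolute values of the coefficients in $G-\bar D_{j^\circ k^\circ}$ sum to at most $Y+Y'+YY'$. Minkowski's inequality, applied conditionally on the first two blocks and the simulations, gives
$$\|G-\bar D_{j^\circ k^\circ}\|_{L^2}\le\Lambda(16\sqrt\epsilon+64\epsilon)\le24\Lambda\sqrt\epsilon.$$
Finally, $\bar D_{j^\circ k^\circ}$ has conditional mean $g$ and conditional variance at most $V/n$. This proves (4). □

*Remark.* If $V>0$ and $0<\xi\le1$, the error is at most $(1+\xi)\sqrt{V/n}$ as soon as
$$t\ge\frac2h\ln\frac{24\max(J,K)\,\Lambda}{\xi\sqrt{V/n}}.\tag{5}$$
This has two consequences for sparse data.

First, $\Lambda\le\max_x\|s_\theta(x)\|\,(1+1/\min_{j,x}p_j(x))$. When one propensity model is correct, the size of the other candidates' inverse propensities therefore enters (5) only through a logarithm, for a given separation.

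Second, multiply $p$ and all the $p_j$ by $\tau\to0$, keeping $\tau n$ fixed. Then $V/n$ and $\Lambda$ stay bounded. Also $h/\tau$ stays bounded below, because $1-\mathrm{BC}(y,y')\ge(\sqrt y-\sqrt{y'})^2/2$. The expected number of clicks needed to reach a given bound in (4) thus stays bounded as the click rate tends to zero.

### 3.6 Limits of Exact Learning Under Sparse Data

**Theorem 3.8 (Variance and Click Lower Bounds).** *Let $G$ be an exact rule of size $b$.*

*(a) If $p=p_j$, $r=m_k$ and $g(\theta)=0$, then*
$$\frac{\mathbb E\|G\|^2}{c^2}\ge\frac{V_{jk}}b=\frac1b\,\mathbb E\Big[\|s_\theta\|^2\Big\{(f_\theta-r)^2+\frac{r(1-r)}p\Big\}\Big].$$

*(b) Suppose that $|\mathcal D|\ge\log_2K$ and that the imputation list satisfies (∗), as almost every list does. For the intercept model, under every law,*
$$(\mathbb EG)^2\le\mathbb EG^2\cdot\Pr\Big(\sum_{i\le b}O_i>\log_2K-1\Big).$$

*Proof.* (a) Let $D$ be one coordinate of $D_{jk}$, and let $G_0$ be the same coordinate of $G$. Since $\mathbb ED=0$, we may tilt the distribution of an observation by the density $1+\tau D$ for small $\tau$.

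The conditional mean $\mathbb E[D\mid X,O]$ does not depend on $O$, so the tilt preserves the propensities. The tilted law is therefore covered, and the corresponding coordinate of its ideal gradient is $\mathbb E_\tau D=\tau\mathbb ED^2$. Differentiating the exactness identity at $\tau=0$ gives
$$\mathbb E\Big[G_0\sum_{i\le b}D^{(i)}\Big]=c\,\mathbb ED^2,$$
where $D^{(i)}$ is the value of $D$ on observation $i$. By the Cauchy–Schwarz inequality, $\mathbb EG_0^2\ge c^2\,\mathbb ED^2/b$. Summing over coordinates proves (a).

(b) Use the variables $\kappa_x=\pi_xp_x$ and $\zeta_x=\pi_x(1-p_x)$. The part of $\mathbb EG=f_\theta C-N$ of degree $i$ in $\kappa$ is the contribution of batches with exactly $i$ clicks. Let $\kappa^\alpha$ have the least degree $\ell$ among the $\kappa$-monomials occurring in $N$ or $C$. By the Cauchy–Schwarz inequality, it suffices to show that $\ell>\log_2K-1$.

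This is immediate if $\ell\ge|\mathcal D|$. Otherwise choose $x$ with $\alpha_x=0$, and order the monomials in $\zeta$ lexicographically with $\zeta_x$ first. Let $\zeta^\beta$ be the largest monomial for which the coefficients $N_{\alpha\beta},C_{\alpha\beta}$ of $\kappa^\alpha\zeta^\beta$ are not both zero.

By the choice of $\alpha$ and $\beta$, the coefficient of $\kappa^\alpha\zeta^\beta\zeta_x$ in $Q$ is
$$N_{\alpha\beta}(r)-r_xC_{\alpha\beta}(r).$$
The exponents of $r$ in $N_{\alpha\beta}$ and $C_{\alpha\beta}$ are at most $\alpha$, so neither involves $r_x$. The displayed polynomial is thus nonzero and has at most $2\prod_y(\alpha_y+1)\le2^{\ell+1}$ monomials. It vanishes at every $m_k$, so (∗) gives $2^{\ell+1}>K$. □

*Remark.* Fix the lists and a law for which both contain a correct model, and take $t=\lceil2h^{-1}\ln n\rceil$. As $n\to\infty$, Algorithm 1 has $b=n+O(\ln n)$ and attains the bound in (a) up to a factor $1+o(1)$.

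By (b) and Markov's inequality, a constant ratio $(\mathbb EG)^2/\mathbb EG^2$ requires $\Omega(\log K)$ expected clicks for generic lists. The dependence of (5) on $K$ is thus of the right order when $h$ is comparable to the click rate.

### 3.7 Comparison with BADR and MR

BADR aims at bounded variance under arbitrarily small propensities and accepts asymptotic unbiasedness in return. Theorem 3.8(a) shows that some such concession is necessary. Relative to its multiplier, an exact rule cannot remove the term $r(1-r)/p$, however its samples interact. Interaction can, however, increase the number of tolerated models exponentially.

For MR, Li et al. [16] prove consistency and also state unbiasedness under sample splitting. By Section 2.1, strict unbiasedness cannot hold over all our covered laws when $K\ge2$, so we regard their guarantee as asymptotic. Theorem 3.3 gives a finite-batch counterpart for affine combinations. Theorems 3.4 and 3.7 cover lists much longer than the batch, for which a regression on all the candidates is underdetermined.

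## 4 Related Work

### 4.1 Debiasing and Multiple Robustness

DR estimation goes back to Robins et al. [20] and was developed for recommendation in [8, 17, 24]. Lee et al. [15] study DR stochastic gradients. Han and Wang [12] introduced multiple robustness in the sense used here; see also [1, 16]. The bias of self-normalization and its reduction are studied in [3, 22]. The batch viewpoint and the tolerance of a multiplier come from [19]. We know of no earlier determination of the sample size needed for exact multiple robustness.

### 4.2 Unbiased Estimation

The link between estimability and polynomial degree is due to Halmos [11]. The upper bound in Theorem 3.3 uses the known device of clearing a matrix inverse with a determinant [4, 5]. The hard lists adapt the singleton example from the theory of teaching dimension [7].

Algorithm 1 combines the inversion of a confusion matrix [18] with the iterated bootstrap [10] and Monte Carlo matrix inversion [6]. Theorem 3.8(a) adapts the usual efficiency bound [9, 20] to rules with an unknown multiplier.

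### 4.3 Rigidity and Coding

The rank condition in Lemma 3.5 is a form of bipartite rigidity [13], here for matrices of monomials rather than generic matrices. Proving rigidity through connected pairs of color classes is related to the rigid partitions of [14].

After relabeling, $\mathcal R$ is Shannon's outer bound for the binary multiplying channel [21]. The golden ratio also gives the capacity of write-unidirectional memories [23], and additive colorings resemble coset codes for write-once memories [2]. Lemma 3.6 requires additivity and connectivity together. Our proofs do not rely on the theorems of these works.

## 5 Conclusion

We determined how batch size limits exact robustness to finite lists of propensity and imputation models. The required size is $J+K-1$ in the worst case. For generic lists on a large enough impression space, it is logarithmic with an explicit leading constant. For separated lists that both contain a correct model, exactness is compatible with asymptotically optimal variance at stationary points.

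The results are theoretical, and we report no experiments. They assume fixed lists and independent impressions, and the lower bounds use the fact that the impression distribution is unknown. It remains open to find the sharp exponential rate of robustness when the variance must also stay bounded.

## References

[1] K. C. G. Chan and S. C. P. Yam. 2014. Oracle, multiple robust and multipurpose calibration in a missing response problem. *Statistical Science* 29, 3.

[2] G. Cohen, P. Godlewski, and F. Merkx. 1986. Linear binary code for write-once memories. *IEEE Transactions on Information Theory* 32, 5.

[3] G. Deligiannidis, P. E. Jacob, E. M. Khribch, and G. Wang. 2024. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.

[4] M. Dereziński and M. W. Mahoney. 2019. Distributed estimation of the inverse Hessian by determinantal averaging. In *NeurIPS*.

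[5] M. Dereziński, M. K. Warmuth, and D. Hsu. 2019. Unbiased estimators for random design regression. arXiv:1907.03411.

[6] G. E. Forsythe and R. A. Leibler. 1950. Matrix inversion by a Monte Carlo method. *Mathematical Tables and Other Aids to Computation* 4.

[7] S. A. Goldman and M. J. Kearns. 1995. On the complexity of teaching. *Journal of Computer and System Sciences* 50, 1.

[8] S. Guo et al. 2021. Enhanced doubly robust learning for debiasing post-click conversion rate estimation. In *SIGIR*.

[9] J. Hahn. 1998. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66, 2.

[10] P. Hall and M. A. Martin. 1988. On bootstrap resampling and iteration. *Biometrika* 75, 4.

[11] P. R. Halmos. 1946. The theory of unbiased estimation. *Annals of Mathematical Statistics* 17, 1.

[12] P. Han and L. Wang. 2013. Estimation with missing data: Beyond double robustness. *Biometrika* 100, 2.

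[13] G. Kalai, E. Nevo, and I. Novik. 2016. Bipartite rigidity. *Transactions of the American Mathematical Society* 368, 8.

[14] M. Krivelevich, A. Lew, and P. Michaeli. 2023. Rigid partitions: From high connectivity to random graphs. arXiv preprint.

[15] K. Lee, J. Choi, M. Cha, J.-K. Lee, and T. Kim. 2018. Stochastic doubly robust gradient. arXiv:1812.08997.

[16] H. Li, Q. Dai, Y. Li, Y. Lyu, Z. Dong, X.-H. Zhou, and P. Wu. 2023. Multiple robust learning for recommendation. In *AAAI*.

[17] H. Li, C. Zheng, and P. Wu. 2023. StableDR: Stabilized doubly robust learning for recommendation on data missing not at random. In *ICLR*.

[18] N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari. 2013. Learning with noisy labels. In *NeurIPS*.

[19] H. Pan, C. Zheng, W. Wang, J. Jiang, X. Li, H. Li, and F. Feng. 2026. Batch-adaptive doubly robust learning for debiasing post-click conversion rate prediction under sparse data. *ACM Transactions on Information Systems* 44, 3, Article 56.

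[20] J. M. Robins, A. Rotnitzky, and L. P. Zhao. 1994. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89, 427.

[21] C. E. Shannon. 1961. Two-way communication channels. In *Fourth Berkeley Symposium on Mathematical Statistics and Probability*.

[22] S. Shin, J. Pang, and K.-S. Jun. 2026. Uniform race: Parameter-free approximate rejection sampling. arXiv:2609.34639.

[23] G. Simonyi. 1989. On write-unidirectional memory codes. *IEEE Transactions on Information Theory* 35, 3.

[24] X. Wang, R. Zhang, Y. Sun, and J. Qi. 2019. Doubly robust joint learning for recommendation on data missing not at random. In *ICML*.
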